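\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}

\title{Well-posedness of the nonlinear damped viscous wave equation of
photoacoustic tomography using a direct Galerkin argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In photoacoustic tomography (PAT), sound of finite amplitude in lossy tissue
can be modeled by a Westervelt equation with memory and variable coefficients.
We revisit the existence and uniqueness theorem that Gupta, Dey, Tala and Roy
state for this equation. Read literally, that theorem is false. It needs a
boundary condition, a regularity condition on the initial pressure and, as we
show by an example, more than monotonicity of the memory kernel. We give a
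short proof of a corrected theorem. The equation is differentiated in time,
divided by its leading coefficient, and only then projected onto
eigenfunctions. One energy identity gives existence, and a second gives
uniqueness. The proof needs no linearized problem, no contraction estimate for
the PDE and no coercivity of the kernel. It covers Lipschitz domains, large
data and weakly singular kernels.
\end{abstract}

\section{Introduction}\label{sec:intro}

Photoacoustic tomography (PAT) forms an image of tissue from the sound that the
tissue emits after absorbing a pulse of light \cite{Kuchment,Wang}. The unknown
is the initial pressure, and every reconstruction method rests on a model that
carries this pressure to the detectors. At large amplitudes the model should
include nonlinear propagation \cite{Enflo} as well as attenuation.

Gupta, Dey, Tala and Roy \cite{GDTR} use the nonlinear damped viscous wave
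(NDVW) equation
\begin{equation}\label{eq:pde}
u_{tt}-c^2(x)\Delta u-d(x,t)\,\M*\Delta u_t=\eta(x,t)(u^2)_{tt},
\qquad u(\cdot,0)=u_0,\quad u_t(\cdot,0)=0,
\end{equation}
on a bounded domain $\Omega\subset\mathbb{R}^n$, $n\le3$. The sound speed $c$
is Lipschitz, the damping and nonlinearity coefficients $d$ and $\eta$ are
introduced as smooth functions, and $(\M*v)(t)=\int_0^t\M(t-s)v(s)\,ds$. Their
basic result \cite[Theorem~1]{GDTR}, which is the subject of this paper,
asserts that \eqref{eq:pde} has a unique solution in
\begin{equation}\label{eq:oldspace}
L^\infty(0,T;H^1(\Omega))\cap W^{1,\infty}(0,T;L^2(\Omega))
\cap L^2(0,T;H^2(\Omega))
\end{equation}
whenever $\M$ is integrable, nonnegative and nonincreasing. The sequel
\cite{GDTWR} assumes that sufficiently regular solutions exist.

This statement cannot be proved as printed. It contains no boundary condition
and no hypothesis on $u_0$. The argument given for it works with the Dirichlet
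condition, small $H^1$ data, a short time interval, and bounded functions for
which $1-2\eta u$ stays away from zero. Even in that setting $H^1$ data are
too rough, and there is a positive decreasing $C^1$ kernel for which a
$C^\infty$ datum has no solution on any time interval
(Proposition~\ref{prop:false}). We therefore impose the Dirichlet condition,
take data of the $H^3$ type customary for this equation, and require a weak
positivity property of $\M$. Every kernel allowed in \cite{GDTR} that is convex
or lies in $W^{2,1}$ has this property. We also use a little of the smoothness
of $d$ and $\eta$, namely bounded second derivatives.

The closest earlier results concern constant $d$. They are due to Kaltenbacher
and Rundell \cite{KR} for Abel kernels, to Baker, Banjai and Ptashnyk
\cite{BBP} for tempered Abel and Mittag-Leffler kernels, and to Kaltenbacher,
Meliani and Nikoli\'c \cite{KMN} for kernels with the coercivity property
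\begin{equation}\label{eq:coercive}
\int_0^t(\M*v)\,v\,ds\ge\delta\int_0^t|\M*v|^2\,ds,\qquad \delta>0.
\end{equation}
These proofs, like the argument in \cite{GDTR}, first solve a linearized
problem and then verify the hypotheses of Banach's fixed-point theorem. The
main estimate in \cite{KR,BBP,KMN} tests the equation with $\Delta^2u_t$. This
produces commutators with the leading coefficient, which call for a separate
estimate of $\nabla u_{tt}$, and that estimate is closed by coercivity.
Further estimates of lower order give the contraction. These works also admit a
nonzero initial velocity, which does not occur in \eqref{eq:pde} and which we
do not treat. For a related first-order system, Lehner and Meliani \cite{LM}
handle a variable coefficient in front of the memory term by proving weighted
versions of \eqref{eq:coercive} for completely monotone kernels.

The main contribution of this paper is a proof without the linearized problem,
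the commutators, the separate estimate of $\nabla u_{tt}$, coercivity or the
fixed-point step. It rests on two choices. First, we apply Galerkin's method to
the nonlinear equation after differentiating it in time and solving for
$u_{ttt}$. Second, we keep the work $W$ done by the memory term as a
nonnegative function of $(x,t)$. A variable coefficient $b$ in front of that
term then costs only the product rule $bW_t=(bW)_t-b_tW$.

The ingredients have precedents. Division by the leading coefficient appears in
the linear Galerkin system of \cite{BBP}, and time-differentiated Galerkin
systems appear in \cite{KMN2}. Memory energies \cite{Dafermos70} and kernels of
positive type \cite{MW,GLS} are classical. The uniqueness proof combines
Ladyzhenskaya's device of integrating in time \cite{Lady} with the relative
entropy method \cite{Dafermos79}, which Fritz \cite{Fritz} has applied to a
cutoff Westervelt system with local damping.

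Section~\ref{sec:analysis} states the theorem and contains its whole proof.
Section~\ref{sec:assumptions}, on which that proof does not depend, verifies
the kernel condition and gives the counterexamples.
Section~\ref{sec:conclusion} records what is not covered.

\section{Analysis of the forward model}\label{sec:analysis}

Let $\Omega\subset\mathbb{R}^n$, $1\le n\le3$, be a bounded Lipschitz domain,
let $T_0>0$, and put $Q_T=\Omega\times(0,T)$. We consider \eqref{eq:pde} with
$u=0$ on $\partial\Omega$. The coefficients satisfy
\begin{equation}\label{eq:A}
c\in W^{1,\infty}(\Omega),\qquad
d,\,d_t,\,\eta,\,\eta_t\in W^{1,\infty}(Q_{T_0}),\qquad
c^2\ge c_0>0,\qquad d\ge d_0>0 .
\end{equation}
For the kernel we assume that $\M\in L^1(0,T_0)$ and that, for some $K\ge0$,
\begin{equation}\label{eq:K}
W[y](t):=\int_0^t\big[(\M*y')\,y'+Ky^2\big]\,ds\ \ge\ 0
\end{equation}
for all $t\le T_0$ and all real $y\in H^1(0,t)$ with $y(0)=0$.

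We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of
$L^2(\Omega)$. Let $V=\{v\in H_0^1(\Omega):\Delta v\in L^2(\Omega)\}$, with norm
$\|\Delta v\|$, and define
\[
X_T=L^\infty(0,T;H_0^1(\Omega))\cap W^{1,\infty}(0,T;L^2(\Omega))\cap L^2(0,T;V).
\]
If $\Omega$ is convex or of class $C^{1,1}$, then $V=H^2\cap H_0^1$
\cite{Grisvard}, and $X_T$ is the space \eqref{eq:oldspace} with the Dirichlet
condition. On other domains $V$ has to replace $H^2$, since even an
eigenfunction can fail to be in $H^2$ at a re-entrant corner. The only elliptic
estimate we need is
\begin{equation}\label{eq:embed}
V\hookrightarrow\A:=L^\infty(\Omega)\cap W^{1,3}(\Omega).
\end{equation}
When $V\subset H^2$ this is Sobolev's embedding. In general it follows from
$V\hookrightarrow L^\infty$ \cite[Theorem~8.16]{GT} and
$V\hookrightarrow H^{3/2}$ \cite[Theorem~B]{JK}. The space $\A$ is an algebra,
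and $1/v$ is bounded in $\A$ if $v$ is bounded in $\A$ and bounded away from
zero. Multiplication is bounded from $\A\times H_0^1$ to $H_0^1$, because
$H_0^1\hookrightarrow L^6$.

Set
\[
\rho=\frac1d,\qquad \mu=\frac\eta d,\qquad \gamma=\frac{c^2}d,\qquad
m=\rho-2\mu u,\qquad b=\frac1m .
\]
By \eqref{eq:A}, the functions $\rho,\mu,\gamma$ and their first time
derivatives are Lipschitz. After division by $d$, the equation reads $Z[u]=0$,
where
\[
Z[u]:=m\,u_{tt}-2\mu u_t^2-\gamma\Delta u-\M*\Delta u_t .
\]
One integration in time, using $u_t(0)=0$, turns it into
\begin{equation}\label{eq:weak}
\rho u_t-\mu(u^2)_t-\M*\Delta(u-u_0)
=\int_0^t\big[\gamma\Delta u+\rho_tu_t-\mu_t(u^2)_t\big]\,ds ,
\end{equation}
which makes sense for every $u\in X_T$. A \emph{solution} is a function
$u\in X_T$ that satisfies \eqref{eq:weak} and $u(0)=u_0$. We call it
\emph{admissible} if it is bounded and $1-2\eta u$ has a positive lower bound.
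The argument of \cite{GDTR} is also confined to such functions.

\begin{thm}\label{thm:main}
Assume \eqref{eq:A} and \eqref{eq:K}. Let $u_0\in V$ satisfy
\[
\Delta u_0\in H_0^1(\Omega),\qquad
\inf_\Omega\big(1-2\eta(\cdot,0)u_0\big)>0 .
\]
Then, for some $T\in(0,T_0]$, the NDVW equation \eqref{eq:pde} has exactly one
admissible solution $u\in X_T$. This solution satisfies the equation almost
everywhere, and
\begin{equation}\label{eq:regularity}
u\in W^{1,\infty}(0,T;V)\cap W^{2,\infty}(0,T;H_0^1(\Omega)).
\end{equation}
If $\|\nabla\Delta u_0\|$ is small enough, one can take $T=T_0$.
\end{thm}

We begin with the approximate problem. Let $V_N$ be the span of the first $N$
Dirichlet eigenfunctions $\phi_k$ of $-\Delta$. The $L^2$ projection $P_N$ onto
$V_N$ is also orthogonal in $H_0^1$ and in $V$, and it converges strongly to the
identity in all three spaces. We look for $u=u_N$ with values in $V_N$ such that
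\begin{equation}\label{eq:scheme}
P_N\big(b\,\partial_tZ[u]\big)=0,\qquad
(u,u_t,u_{tt})\big|_{t=0}=(P_Nu_0,\,0,\,P_Nu_2),
\end{equation}
where $u_2=c^2\Delta u_0/(1-2\eta(\cdot,0)u_0)\in H_0^1(\Omega)$. Since
$u_t(0)=0$, we have $(\M*\Delta u_t)_t=\M*\Delta u_{tt}$. Written out, the
equation in \eqref{eq:scheme} is therefore
\begin{equation}\label{eq:third}
u_{ttt}=P_N\Big(b\big[(\gamma\Delta u)_t+\M*\Delta u_{tt}+F\big]\Big),
\qquad F=(4\mu u_t-m_t)u_{tt}+2\mu_tu_t^2 .
\end{equation}
For $U=(u,u_t,u_{tt})$ this is a finite-dimensional system $U'=G(t,U,\M*U)$,
with $G$ locally Lipschitz where $\inf_\Omega m>0$. That condition holds at
$t=0$ for large $N$, because $P_Nu_0\to u_0$ uniformly by \eqref{eq:embed}. As
for ordinary differential equations, Picard iteration gives a solution $u$ of
class $C^3$ in time. It continues as long as $U$ stays bounded and $m$ stays
away from zero.

Put
\[
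y=\Delta u_t,\qquad h=y-\frac{d_t}{d}\Delta u,\qquad W(x,t)=W[y(x,\cdot)](t).
\]
Then $(\gamma\Delta u)_t=\gamma h$, and $W\ge0$ by \eqref{eq:K}. We use the
energy
\[
E(t)=\int_\Omega\Big[\frac12|\nabla u_{tt}|^2+\frac12|\Delta u|^2
+b\Big(\frac\gamma2h^2+W\Big)\Big]dx .
\]

\begin{prop}\label{prop:energy}
For all $\kappa,R>0$ there is a constant $C_*$, independent of $N$ and $u_0$,
with the following property. On every time interval on which
\begin{equation}\label{eq:boot}
m\ge\kappa\quad\text{and}\quad E\le R,
\end{equation}
the solution of \eqref{eq:scheme} satisfies
\[
\|\Delta u\|^2+\|\Delta u_t\|^2+\|\nabla u_{tt}\|^2\le C_*E,\qquad
\|m_t\|_{L^\infty(\Omega)}\le C_*,\qquad E'\le C_*E\ \text{ a.e.}
\]
\end{prop}

\begin{proof}
All summands of $E$ are nonnegative, so
$\|\Delta u\|^2+\|\nabla u_{tt}\|^2\le2E\le2R$. By \eqref{eq:embed}, the
functions $u$, $m$ and $b$ are bounded in $\A$, and $b$ has a positive lower
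bound. Hence
\[
\|h\|^2+\|y\|^2+\|W\|_{L^1(\Omega)}\le CE .
\]
Applying \eqref{eq:embed} to $u_t$, we see that $u_t$, $m_t$ and $b_t$ are
bounded in $\A$ as well. This proves the first two claims. It also shows that
$bF\in H_0^1$, with
\[
\|\nabla(bF)\|\le C\big(\|\nabla u_{tt}\|+\|\nabla u_t\|\big)\le CE^{1/2}.
\]

Testing \eqref{eq:third} with $-\Delta u_{tt}=-y_t\in V_N$ gives
\[
\frac12\frac{d}{dt}\|\nabla u_{tt}\|^2
+\int_\Omega b\,(\gamma h+\M*y_t)\,y_t\,dx=\big(\nabla(bF),\nabla u_{tt}\big).
\]
Since $(\M*y_t)y_t=W_t-Ky^2$, the product rule turns this into
\begin{equation}\label{eq:identity}
E'=\big(\nabla(bF),\nabla u_{tt}\big)
+\int_\Omega\Big[y\Delta u+\frac12(b\gamma)_th^2+b_tW+Kby^2
+b\gamma h\,(h-y)_t\Big]dx .
\end{equation}
Here $|(h-y)_t|=|(d_t\Delta u/d)_t|\le C(|\Delta u|+|y|)$ by \eqref{eq:A}. So
every term on the right of \eqref{eq:identity} is at most $CE$.
\end{proof}

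\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{A common time interval.} Choose $\kappa,R>0$ such that $m(0)\ge2\kappa$
and $E(0)\le R/3$ for all large $N$. Choose $T\in(0,T_0]$ with
$C_*T\le\min(1,\kappa/2)$. As long as $t\le T$ and \eqref{eq:boot} holds,
Proposition~\ref{prop:energy} gives the better bounds $m\ge3\kappa/2$ and
$E\le eR/3$. By continuity, $u_N$ exists and satisfies \eqref{eq:boot} on all of
$[0,T]$.

For small data take instead $\kappa=\frac13\inf\rho$, and take $R$ so small that
$\|\Delta u\|^2\le2R$ forces $m\ge2\kappa$. If $\|\nabla\Delta u_0\|$ is small
enough, then $E(0)\le C\|\nabla\Delta u_0\|^2<Re^{-C_*T_0}$, and the same
continuity argument reaches $T=T_0$.

\smallskip
\emph{Existence.} By Proposition~\ref{prop:energy}, the sequence $u_N$ is bounded
in the space \eqref{eq:regularity}, so a subsequence converges weak-$*$ to some
$u$ in that space. By the Rellich and Arzel\`a--Ascoli theorems, $u_N$ and
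$\partial_tu_N$ converge in $C([0,T];L^2)$. They are uniformly bounded, so along
a further subsequence they converge boundedly almost everywhere, and so do
$m_N$, $b_N$ and $\partial_tb_N$. Consequently $u(0)=u_0$, $u_t(0)=0$,
$m\ge\kappa$, and $Z_N:=Z[u_N]$ converges weakly to $Z:=Z[u]$ in $L^2(Q_T)$.

Integration of \eqref{eq:scheme} in time gives
\[
P_N\Big(b_NZ_N-b_N(0)Z_N(0)-\int_0^t(\partial_tb_N)Z_N\,ds\Big)=0 .
\]
By the choice of $u_2$, we have
$Z_N(0)=m_N(0)P_Nu_2-\gamma(0)\Delta P_Nu_0\to0$ in $L^2(\Omega)$. Pairing with
$\psi(t)\phi_k(x)$, where $\psi\in L^2(0,T)$, and letting $N\to\infty$, we obtain
\[
bZ=\int_0^tb_tZ\,ds .
\]
Since $b_t$ and $1/b$ are bounded, Gr\"onwall's inequality gives $Z=0$. Thus $u$
is an admissible solution.

\smallskip
\emph{Uniqueness.} Let $\tilde u\in X_T$ be another admissible solution, and let
$\tilde m=\rho-2\mu\tilde u$. Put
\[
w=\tilde u-u,\qquad p=\tilde u^2-u^2,\qquad z=\int_0^tw\,ds,\qquad
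D(t)^2=\sup_{s\le t}\big(\|w(s)\|^2+\|\nabla z(s)\|^2\big).
\]
We subtract the two copies of \eqref{eq:weak} and integrate by parts in time on
the right. The result is
\begin{equation}\label{eq:diff}
\rho w_t-\mu p_t-\gamma\Delta z-\M*\Delta z_t=f-\int_0^t\gamma_t\Delta z\,ds
\qquad\text{in }L^2(Q_T),
\end{equation}
where $f=\rho_tw-\mu_tp-\int_0^t(\rho_{tt}w-\mu_{tt}p)\,ds$. Both solutions are
bounded, so $|p|\le C|w|$ and $\|f(t)\|\le CD(t)$.

We multiply \eqref{eq:diff} by $w=z_t$ and integrate over $Q_t$. From
$p=2uw+w^2$ and $\tilde m=m-2\mu w$ we get
\[
(\rho w_t-\mu p_t)\,w=\partial_t\Big[\frac{m+2\tilde m}{6}\,w^2\Big]
-\Big(\frac12m_t+2\mu u_t-\frac23\mu_tw\Big)w^2 .
\]
The last parenthesis is bounded, because it contains no derivative of
$\tilde u$. Next,
\[
-(\gamma\Delta z,z_t)=\frac{d}{dt}\int_\Omega\frac\gamma2|\nabla z|^2dx
-\int_\Omega\frac{\gamma_t}2|\nabla z|^2dx+(\nabla\gamma\cdot\nabla z,w).
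\]
Condition \eqref{eq:K}, applied to the components of $\nabla z(x,\cdot)$, gives
\[
-\int_0^t(\M*\Delta z_t,z_t)\,ds=\int_0^t(\M*\nabla z_t,\nabla z_t)\,ds
\ge-K\int_0^tD^2\,ds .
\]
By Fubini's theorem and Poincar\'e's inequality, the last term of
\eqref{eq:diff} contributes
\[
\int_0^t\Big(\nabla z(s),\nabla\big[\gamma_t(s)\,(z(t)-z(s))\big]\Big)ds
\le CD(t)\int_0^tD\,ds .
\]
Since $m+2\tilde m\ge\kappa$ and $\inf\gamma>0$, these relations add up to
\[
\|w(t)\|^2+\|\nabla z(t)\|^2\le CD(t)\int_0^tD\,ds .
\]
The right side is nondecreasing in $t$, so $D(t)\le C\int_0^tD\,ds$. Gr\"onwall's
inequality gives $D=0$, that is, $\tilde u=u$.
\end{proof}

\section{Analysis of the assumptions}\label{sec:assumptions}

The kernels that satisfy \eqref{eq:K} form a convex cone, which contains all
kernels with the property \eqref{eq:coercive}. The following standard
computations show that it also contains every nonnegative nonincreasing
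integrable kernel that is convex or lies in $W^{2,1}$. Examples are the
exponential kernel in the experiments of \cite{GDTR} and the singular kernels
$t^{-\theta}$, $0<\theta<1$.

\begin{prop}\label{prop:kernels}
Condition \eqref{eq:K} holds in each of the following cases:
\begin{enumerate}[(a)]
\item $\M\in L^1(0,T_0)$ is nonnegative, nonincreasing and convex;
\item $\M\in W^{2,1}(0,T_0)$ and $\M(0)>0$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) This is the usual proof of P\'olya's criterion; see also
\cite[Chapter~16]{GLS}. Extend $\M$ by the constant $\M(T_0-)$. Then
$\M(t)=\M(T_0-)+\int(\tau-t)_+\,\M''(d\tau)$, where $\M''$ is a nonnegative
measure on $(0,\infty)$. The number $(\tau-|s-r|)_+$ is the $L^2(\mathbb{R})$
inner product of the indicator functions of $[s,s+\tau]$ and $[r,r+\tau]$. Hence
\[
\int_0^t(\M*y')y'\,ds
=\frac12\int_0^t\!\!\int_0^t\M(|s-r|)\,y'(s)y'(r)\,dr\,ds\ge0,
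\]
and we can take $K=0$.

(b) Let $q=\M'*y$. Then $\M*y'=\M(0)y+q$ and $q'=\M'(0)y+\M''*y$, so
\[
\int_0^t(\M*y')y'\,ds=\frac{\M(0)}2y(t)^2+q(t)y(t)-\int_0^tq'y\,ds
\ge-\frac{q(t)^2}{2\M(0)}-\int_0^tq'y\,ds .
\]
By the Cauchy--Schwarz and Young inequalities, we can take
\[
K=\frac{\|\M'\|_{L^2}^2}{2\M(0)}+|\M'(0)|+\|\M''\|_{L^1}.\qedhere
\]
\end{proof}

We turn to the statement in \cite{GDTR}. The hypotheses listed for it are
\begin{equation}\label{eq:old}
\begin{gathered}
c\in W^{1,\infty}(\Omega),\quad c^2\ge c_0>0,\qquad
d\in W^{1,\infty}(0,T;L^\infty(\Omega)),\quad d\ge d_0>0,\\
\eta\in W^{1,\infty}(0,T;W^{1,\infty}(\Omega)),\qquad
\M\in L^1(0,T),\quad \M\ge0,\quad \M'\le0 .
\end{gathered}
\end{equation}
All three examples below satisfy \eqref{eq:old}. The first two are elementary.
The third uses characteristic roots with unbounded real parts, a mechanism
known from delay equations \cite{DQR}.

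\begin{prop}\label{prop:false}
Let $\Omega=(0,\pi)$, $c=d=1$ and $\eta=0$.
\begin{enumerate}[(a)]
\item If $\M=0$ and no boundary condition is imposed, solutions in the space
\eqref{eq:oldspace} are not unique.
\item If $\M=0$ and $u_0\in H_0^1\setminus H^2$, there is no solution in $X_T$
for any $T>0$.
\item There are a kernel $\M\in C^1([0,\infty))$ with $\M>0$ and $\M'<0$, and a
datum $u_0\in C^\infty([0,\pi])$ with $u_0,\Delta u_0\in H_0^1$, for which there
is no solution in $X_T$ for any $T>0$.
\end{enumerate}
By linearity, the data in (b) and (c) can be taken arbitrarily small.
\end{prop}

\begin{proof}
(a) Both $0$ and $(t-x)_+^3$ solve the equation with $u_0=0$.

(b) If $u_0=\sum a_k\sin kx$, then \eqref{eq:weak} forces
$u=\sum a_k\cos kt\,\sin kx$. Since $\int_0^T\cos^2kt\,dt\to T/2$, this function
lies in $L^2(0,T;V)$ only if $\sum k^4a_k^2<\infty$.

(c) Let $\omega_j=4^j$ and $k_j=\omega_j/2$, and define
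\[
g(t)=\sum_{j\ge1}\frac{1-\cos\omega_jt}{\omega_j^{3/2}},\qquad
\M(t)=e^{-t}\big(3+g(t)\big),\qquad
u_0(x)=\sum_{j\ge1}\omega_j^{-j}\sin k_jx .
\]
Then $g\in C^1$, $g\ge0$ and $|g'|\le1$, so $\M>0$ and $\M'<0$. The Laplace
transform of $\M$ is
\[
\widehat\M(s)=\frac1\lambda\Big(3+\sum_{l\ge1}
\frac{\omega_l^{1/2}}{\lambda^2+\omega_l^2}\Big),\qquad\lambda=s+1 .
\]
Let $j$ be large, write $\omega=\omega_j$ and $k=k_j$, and consider the
characteristic function $\chi_j(s)=s^2+k^2+k^2s\widehat\M(s)$. Substitute
$\lambda=i\omega+\zeta\omega^{1/4}$ with $|\zeta-\frac14|\le\frac18$. The term
$l=j$ of the sum equals $\omega^{-3/4}/(2i\zeta)+O(\omega^{-3/2})$. For $l\ne j$
we have $|\lambda^2+\omega_l^2|\ge\frac12\max(\omega,\omega_l)^2$, so the other
terms add up to $O(\omega^{-3/2})$. Moreover $s/\lambda=1+O(\omega^{-1})$ and
$s^2+4k^2=2i\zeta\omega^{5/4}+O(\omega)$. Therefore
\[
\chi_j(s)=2i\omega^{5/4}\Big(\zeta-\frac1{16\zeta}\Big)+O(\omega),
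\]
uniformly in $\zeta$. By Rouch\'e's theorem, $\chi_j$ has a zero $s_j$ with
$|s_j|\le2\omega$ and $\operatorname{Re}s_j\ge\omega^{1/4}/10$.

Suppose that $u\in X_T$ is a solution. Let $v(t)$ be the $k$th sine coefficient
of $u_t$, extended by zero for $t>T$. It is bounded uniformly in $j$. By
\eqref{eq:weak}, the function
\[
r=v+k^2(1+\M)*1*v+k^2\omega^{-j}\,t
\]
vanishes on $(0,T)$. It also satisfies $|r(t)|\le Ck^2(1+t)$ for $t>T$. Thus
$|\widehat r(s_j)|\le Ck^2e^{-T\operatorname{Re}s_j}$. On the other hand,
$s^2\widehat r(s)=\chi_j(s)\widehat v(s)+k^2\omega^{-j}$. Taking $s=s_j$ gives
\[
4^{-j^2}\le C\,16^{j}\exp\big(-T\,2^{j/2}/10\big),
\]
which is false for large $j$.
\end{proof}

Taking $\eta>0$ does not restore the small-data estimate in (b) or (c). If the
data $\varepsilon u_0$ had solutions $u^\varepsilon$ on a common interval with
$\|u^\varepsilon\|_{X_T}\le C\varepsilon$, then a weak limit of
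$u^\varepsilon/\varepsilon$ as $\varepsilon\to0$ would solve \eqref{eq:weak} with
$\eta=0$.

\section{Conclusion}\label{sec:conclusion}

Existence for the NDVW equation follows from the Galerkin scheme
\eqref{eq:scheme} and the identity \eqref{eq:identity}. Uniqueness among all
admissible solutions in $X_T$ follows from testing \eqref{eq:diff} once.

Theorem~\ref{thm:main} is a corrected form of \cite[Theorem~1]{GDTR}, whose
literal statement is false. Proposition~\ref{prop:false} shows that the boundary
condition, the regularity of $u_0$ and the kernel condition cannot simply be
dropped. It does not show that our hypotheses are the weakest possible. We do not
treat data between $H^2$ and $H^3$, or coefficients $d$ and $\eta$ that have only
the regularity \eqref{eq:old}: condition \eqref{eq:A} holds for the smooth
coefficients of the model in \cite{GDTR}, but it adds to \eqref{eq:old} bounds on
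$\nabla d$, $\nabla d_t$ and $d_{tt}$ and, for uniqueness only, on $\eta_{tt}$.
We make no claim about the results of \cite{GDTR} on the inverse problem.

\end{document}
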